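\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,amssymb,amsthm}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_{k}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Bounding the Maximal Marginal Degrees of Freedom\\ by a Finite Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal marginal degrees of freedom control how many centers the
Nystr\"om method needs. For radial kernels on the $d$-dimensional cube,
Dommel bounded them by $C\lambda^{-2d/(s-d-1/2)}$ if the outer function of
the kernel has smoothness $s$, and by $C\ln(\lambda^{-1})^{2d}$ if it is
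analytic. This paper gives a short, elementary proof of both bounds.

The proof averages one central difference, whose nodes are placed at the
squares. It involves neither orthogonal polynomials nor derivatives of the
functions in the kernel space. It also lowers the first exponent to
$d/(2s+d)$ and works on every convex body.
\end{abstract}

\section{Introduction}

The Nystr\"om method (cf.\ \citet{WS}) makes kernel ridge regression
affordable by restricting the estimator to a random subset of the sampling
points. \citet{RCR} show that the rate of convergence survives this
restriction once the size of the subset exceeds, up to a logarithmic factor,
\begin{equation}\label{eq:def}
\N_{\infty}(\lambda)\coloneqq\sup_{x\in\X}\N_{x}(\lambda),\qquad
\N_{x}(\lambda)\coloneqq\bigl\langle k_{x},(\lambda+L_{k})^{-1}k_{x}\bigr\rangle_{k}.
\end{equation}
Here, $\lambda>0$ is the regularization parameter and $L_{k}$ the integral
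operator of the kernel. The quantity \eqref{eq:def} is the population version
of the \emph{maximal marginal degrees of freedom} of \citet{Bach}.

\citet[Theorem~3.2]{Dommel} proves that, for smooth radial kernels
$k(x,y)=\phi(d^{-1}\|x-y\|_{2}^{2})$, this quantity is far smaller than the
trivial bound $\phi(0)/\lambda$. His proof rewrites \eqref{eq:def} as an
optimization problem, builds a weight function from tensor products of
Legendre polynomials, and estimates the resulting error first in the uniform
norm and then in the kernel norm. It concludes with two external theorems on
the decay of Legendre coefficients. \citet{DP} obtain the same weight function
from the Hilbert matrix and apply it to the Gaussian kernel.

Another line of work starts from the regularity of the functions in the kernel
space. \citet[Lemma~E.3]{KW} bound a local version of \eqref{eq:def} when this
space is a Sobolev space. \citet[Lemma~F.1]{HL} bound an empirical version for
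Gaussian kernels, by estimating the derivatives of these functions and passing
to their Taylor polynomials. \citet{JAT} derive sharp rates from embedding
theorems and sampling inequalities, but for the effective dimension, which is
an average over $x$ instead of a supremum.

This paper proves Dommel's theorem without the tools of either approach. The
squared kernel norm of a finite difference is a finite sum of values of
$\phi$, so Taylor's theorem for this one univariate function shows that it is
small. Averaging the difference then expresses $f(x)$, up to a small error, as
an alternating sum of means of $f$ over nested cubes. These two observations
make up the proof. In particular, no estimate for orthogonal polynomials is
required, nor any substitute such as the inequalities of Markov, Nikolskii or
Gagliardo--Nirenberg.

Several of the ideas have a history. Cancelling a polynomial part of $\phi$ by
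moment conditions is the idea of \citep{Dommel,DP}. Alternating binomial
weights on the squares appear in the dual polynomial for the OR function of
\citet{Spalek}, who builds on ideas of Buhrman and Szegedy (see also
\citet{BT}). Averaged differences are the classical Steklov means (cf.\
\citet[Chapter~6]{DL}), and the link between \eqref{eq:def} and pointwise
inequalities underlies the regularized Christoffel function of \citet{PBV}.
Our contribution is the proof that results from combining them.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the
theorem and compares it with the original one, and Section~\ref{sec:summary}
gives a brief outlook. The complete proof is in Section~\ref{sec:proofs}.

\section{Preliminaries and notation}\label{sec:prelim}

The design space is $\X=[0,1]^{d}$. It carries a probability measure $P$ with
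a density $p\ge p_{\min}>0$. We write $|A|$ for the volume of a set $A$ and
$\mathbf{1}_{A}$ for its indicator function. The kernel
\begin{equation}\label{eq:kernel}
k(x,y)=\phi\bigl(d^{-1}\|x-y\|_{2}^{2}\bigr),\qquad x,y\in\X,
\end{equation}
is positive (semi)definite, with a continuous \emph{outer function}
$\phi\colon[0,1]\to\mathbb{R}$. Its reproducing kernel Hilbert space $\Hk$
consists of continuous functions, and $f(x)=\langle f,k_{x}\rangle_{k}$ for
$f\in\Hk$, where $k_{x}\coloneqq k(\cdot,x)$.

By the reproducing property, the operator
$L_{k}f\coloneqq\int_{\X}f(z)\,k_{z}\,p(z)\,dz$ satisfies
\begin{equation}\label{eq:Lk}
\langle L_{k}f,g\rangle_{k}=\langle f,g\rangle_{L^{2}(P)},\qquad f,g\in\Hk.
\end{equation}
It is thus bounded, self-adjoint and nonnegative on $\Hk$, and the inverse in
\eqref{eq:def} exists.

\section{Main results}\label{sec:main}

We consider two degrees of smoothness of the outer function.

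\begin{assumption}\label{asu:finite}
For an integer $s\ge1$, the functions $\phi,\phi',\dots,\phi^{(s-1)}$ are
absolutely continuous on $[0,1]$, and $\phi^{(s)}$ is essentially bounded.
\end{assumption}

\begin{assumption}\label{asu:analytic}
The function $\phi$ extends holomorphically to a complex neighborhood of
$[0,1]$.
\end{assumption}

\begin{thm}[Bound on $\N_{\infty}(\lambda)$]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $0<\lambda\le e^{-1}$.
Assumption~\ref{asu:finite} implies
\begin{equation}\label{eq:poly}
\N_{\infty}(\lambda)\le C\,\lambda^{-\frac{d}{2s+d}},
\end{equation}
and Assumption~\ref{asu:analytic} implies
\begin{equation}\label{eq:log}
\N_{\infty}(\lambda)\le C\,\ln(\lambda^{-1})^{2d}.
\end{equation}
The constants depend only on $p_{\min}$, $d$, $\phi$ and, in the first case,
$s$.
\end{thm}

\begin{rem}[Comparison with the original statement]
Theorem~\ref{thm:main} contains \citep[Theorem~3.2]{Dommel}, where the
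hypotheses are stated for $\tilde{\phi}(t)=\phi(\frac{t+1}{2})$ on $[-1,1]$.
The first hypothesis there asks for the same absolute continuity, for $s>3d$,
and for $\tilde{\phi}^{(s)}$ to be of bounded variation, with an additional
weighted condition. A function of bounded variation is bounded, so
Assumption~\ref{asu:finite} holds. As
\[
\frac{d}{2s+d}<\frac{2d}{s-d-\frac12},
\]
the bound \eqref{eq:poly} implies the original bound
$C\lambda^{-2d/(s-d-1/2)}$. The second hypothesis there is analyticity of
$\tilde{\phi}$ inside a Bernstein ellipse. This gives
Assumption~\ref{asu:analytic}, and \eqref{eq:log} is the original conclusion.
The upper bound on the density assumed in \citep{Dommel} is not needed.
\end{rem}

\begin{rem}[Nystr\"om method]
The number of uniformly sampled centers required in \citep[Theorem~1]{RCR}
for confidence $1-\delta$ is
$\max\{67,5\N_{\infty}(\lambda)\}\ln\frac{12\phi(0)}{\lambda\delta}$. For $n$
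samples, $\lambda\ge c/n$ and fixed $\delta$, Theorem~\ref{thm:main} bounds
this number by $\mathcal{O}(n^{d/(2s+d)}\ln n)$ and
$\mathcal{O}((\ln n)^{2d+1})$, respectively.
\end{rem}

\section{Summary and future research}\label{sec:summary}

Both bounds come from a single inequality, \eqref{eq:master} below, whose
parameters are the order and the length of a finite difference. For finite
smoothness the order is fixed and the length shrinks. For analytic kernels the
length is fixed and the order grows.

The product structure of the cube plays no role. The extension beyond
rectangles proposed in \citep[Section~4]{Dommel} therefore follows for all
convex bodies and, more generally, under an interior cone condition (cf.\
Remark~\ref{rem:domains}). Domains with cusps and densities with zeros are not
covered and would be natural to study next.

\section{Proofs}\label{sec:proofs}

We first estimate a finite difference, then average it, and finally choose its
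parameters. In the first two steps, an integer $m\ge1$ and numbers
$r\in(0,1]$ and $a\ge1$ are fixed, and we suppose that some polynomial $q$ of
degree less than $m$ satisfies
\begin{equation}\label{eq:taylor}
|\phi(u)-q(u)|\le(a^{2}u)^{m},\qquad u\in[0,1].
\end{equation}
By Taylor's theorem at $0$, this holds whenever $\phi,\dots,\phi^{(m-1)}$ are
absolutely continuous and $|\phi^{(m)}|\le m!\,a^{2m}$ almost everywhere.

\subsection{The finite difference}

Define the weights and nodes
\[
c_{j}\coloneqq(-1)^{j}\binom{2m}{m+j}\Big/\binom{2m}{m},\qquad
t_{j}\coloneqq\frac{r\,j^{2}}{m^{2}}\in[0,r],\qquad j=-m,\dots,m.
\]
The weights alternate in sign, $c_{-j}=c_{j}$, and
$1=c_{0}\ge|c_{1}|\ge\dots\ge|c_{m}|$. Up to a common factor they are the
coefficients of the central difference of order $2m$, which annihilates
polynomials of lower degree. That is,
\begin{equation}\label{eq:moments}
\sum_{j=-m}^{m}c_{j}\,j^{\ell}=0,\qquad \ell=0,\dots,2m-1.
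\end{equation}
The reason for this choice is that no weight of a central difference exceeds
the one at its center, while squaring moves all nodes to one side of the
center. The difference thus fits into the cube even at a corner.

\begin{lem}[Size of the difference]\label{lem:diff}
For all $f\in\Hk$ and $x,z\in\X$,
\begin{equation}\label{eq:diff}
\Bigl|f(x)+2\sum_{j=1}^{m}c_{j}\,f\bigl(x+t_{j}(z-x)\bigr)\Bigr|
\le(3ar)^{m}\,\|f\|_{k}.
\end{equation}
\end{lem}

\begin{proof}
The points $x+t_{j}(z-x)$ lie in $\X$ by convexity, and the left-hand side
equals $|\langle f,g\rangle_{k}|$ with
$g\coloneqq\sum_{j=-m}^{m}c_{j}\,k_{x+t_{j}(z-x)}$. By \eqref{eq:kernel},
\[
\|g\|_{k}^{2}=\sum_{i,j=-m}^{m}c_{i}c_{j}\,\phi(u_{ij}),\qquad
u_{ij}\coloneqq d^{-1}\|z-x\|_{2}^{2}\,(t_{i}-t_{j})^{2}\in[0,r^{2}].
\]
Now $q(u_{ij})$ is a polynomial in $(i,j)$ of total degree less than $4m$.
Each of its monomials has degree less than $2m$ in $i$ or in $j$, so
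$\sum_{i,j}c_{i}c_{j}\,q(u_{ij})=0$ by \eqref{eq:moments}. With
\eqref{eq:taylor}, $|c_{j}|\le1$ and $2m+1\le3^{m}$ we obtain
\[
\|g\|_{k}^{2}=\sum_{i,j=-m}^{m}c_{i}c_{j}\bigl(\phi(u_{ij})-q(u_{ij})\bigr)
\le(2m+1)^{2}(ar)^{2m}\le(3ar)^{2m}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:diff}.
\end{proof}

\subsection{Averaging over the design space}

Averaging over $z$ leaves the term $f(x)$ in \eqref{eq:diff} unchanged and
turns the other terms into integrals.

\begin{lem}[Pointwise inequality]\label{lem:point}
For all $f\in\Hk$ and $x\in\X$,
\begin{equation}\label{eq:point}
|f(x)|\le\sqrt{\frac{8}{p_{\min}}}\,\Bigl(\frac{m^{2}}{r}\Bigr)^{d/2}
\|f\|_{L^{2}(P)}+(3ar)^{m}\,\|f\|_{k}.
\end{equation}
\end{lem}

\begin{proof}
If $z$ is uniformly distributed on $\X$, then $x+t_{j}(z-x)$ is uniformly
distributed on $\X_{j}\coloneqq x+t_{j}(\X-x)$. Averaging \eqref{eq:diff}
therefore yields
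\begin{equation}\label{eq:avg}
\Bigl|f(x)+2\int_{\X}w(y)f(y)\,dy\Bigr|\le(3ar)^{m}\,\|f\|_{k},\qquad
w\coloneqq\sum_{j=1}^{m}\frac{c_{j}}{|\X_{j}|}\,\mathbf{1}_{\X_{j}}.
\end{equation}
By convexity, $\{x\}=\X_{0}\subset\X_{1}\subset\dots\subset\X_{m}\subset\X$.
On $\X_{i}\setminus\X_{i-1}$ we thus have $w=\sum_{j=i}^{m}c_{j}/|\X_{j}|$.
The terms of this sum alternate in sign and decrease in modulus, so
$|w|\le1/|\X_{i}|$ there. As $w$ vanishes outside $\X_{m}$ and
$|\X_{i}|=t_{i}^{d}$,
\[
\int_{\X}w(y)^{2}\,dy\le\sum_{i=1}^{m}\frac{1}{|\X_{i}|}
=\Bigl(\frac{m^{2}}{r}\Bigr)^{d}\sum_{i=1}^{m}\frac{1}{i^{2d}}
\le2\Bigl(\frac{m^{2}}{r}\Bigr)^{d}.
\]
It remains to apply the Cauchy--Schwarz inequality to the integral in
\eqref{eq:avg} and to use
$\int_{\X}f(y)^{2}\,dy\le p_{\min}^{-1}\|f\|_{L^{2}(P)}^{2}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
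Fix $x\in\X$ and put $f\coloneqq(\lambda+L_{k})^{-1}k_{x}$. By \eqref{eq:Lk},
\[
\N_{x}(\lambda)=f(x)=\langle(\lambda+L_{k})f,f\rangle_{k}
=\|f\|_{L^{2}(P)}^{2}+\lambda\|f\|_{k}^{2}.
\]
Abbreviate \eqref{eq:point} as $|f(x)|\le A\|f\|_{L^{2}(P)}+B\|f\|_{k}$. The
Cauchy--Schwarz inequality in $\mathbb{R}^{2}$ gives
$\N_{x}(\lambda)^{2}\le(A^{2}+B^{2}/\lambda)\,\N_{x}(\lambda)$. Hence, whenever
\eqref{eq:taylor} holds,
\begin{equation}\label{eq:master}
\N_{\infty}(\lambda)\le\frac{8}{p_{\min}}\Bigl(\frac{m^{2}}{r}\Bigr)^{d}
+\frac{(3ar)^{2m}}{\lambda}\qquad\text{for all }r\in(0,1].
\end{equation}

Under Assumption~\ref{asu:finite}, condition \eqref{eq:taylor} holds for $m=s$
and some $a\ge1$. The choice $r=\lambda^{1/(2s+d)}$ turns \eqref{eq:master}
into
\[
\N_{\infty}(\lambda)\le\Bigl(\frac{8s^{2d}}{p_{\min}}+(3a)^{2s}\Bigr)
\lambda^{-\frac{d}{2s+d}},
\]
which is \eqref{eq:poly}.

Under Assumption~\ref{asu:analytic}, there are $M\ge1$ and $\eta\in(0,1]$ such
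that $\phi$ is holomorphic and bounded by $M$ within distance $\eta$ of
$[0,1]$. Cauchy's estimate $|\phi^{(m)}|\le m!\,M\eta^{-m}$ on $[0,1]$ shows
that \eqref{eq:taylor} holds for every $m\ge1$ with $a=\sqrt{M/\eta}$. Choose
$r=1/(6a)$ and $m=\lceil\ln(\lambda^{-1})\rceil$. Then
$(3ar)^{2m}=4^{-m}\le\lambda$. Since $\ln(\lambda^{-1})\ge1$, we also have
$m\le2\ln(\lambda^{-1})$, and \eqref{eq:master} yields
\[
\N_{\infty}(\lambda)\le\Bigl(\frac{8\,(24a)^{d}}{p_{\min}}+1\Bigr)
\ln(\lambda^{-1})^{2d},
\]
which is \eqref{eq:log}.
\end{proof}

\begin{rem}[Other design spaces]\label{rem:domains}
Let $\X\subset\mathbb{R}^{d}$ be compact with diameter at most $\sqrt{d}$, so
that \eqref{eq:kernel} is defined. Suppose that each $x\in\X$ belongs to a
compact convex set $K_{x}\subset\X$ of volume at least $v>0$.
Lemma~\ref{lem:diff} holds for $z\in K_{x}$ with the same proof. In
Lemma~\ref{lem:point}, average over $K_{x}$ instead of $\X$. The sets
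$\X_{j}=x+t_{j}(K_{x}-x)$ are again nested, and $|\X_{j}|\ge v\,t_{j}^{d}$.
Thus \eqref{eq:master} and Theorem~\ref{thm:main} remain valid with
$v\,p_{\min}$ in place of $p_{\min}$.
\end{rem}

\end{document}
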